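# Noise amplification in Gabor phase retrieval and a remedy by slowly decaying windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—For every fixed window, the worst-case stability constant of discrete Gabor phase retrieval tends to infinity with the signal length $L$. We ask whether the global phase must also be given up when the spectrogram is corrupted by white Gaussian noise of level $\sigma$. For one-sided, convex, decreasing windows $w$ of regular decay, and $L$ a power of two, we show that the minimax squared error per sample, over all signals, is of order**
$$\sigma\sum_{n=1}^{\log_2L}\frac1{2^n\,w(2^n-1)}.$$
**No window bounded in modulus by $w$ attains a smaller order.**

In particular, for these windows, every signal can be recovered up to one global phase with an error per sample bounded independently of $L$ exactly when $\sum_{\ell\ge1}\ell^{-2}w(\ell)^{-1}<\infty$. Signals may contain arbitrarily long silences. Windows allowing such recovery are dense in $\ell^2(\mathbb Z)$.

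On $\mathbb Z^d$, such recovery is impossible for all windows in $\ell^1$ and possible for some window in each $\ell^p$, $p>1$. On $\mathbb R^d$, with the error measured per Gabor coefficient, the same holds for the modulation spaces $M^1$ and $M^p$.

***Index Terms*—Phase retrieval, short-time Fourier transform, minimax estimation, information percolation**

## I. Introduction and basic notions

Gabor phase retrieval asks for a signal given its spectrogram. It is not uniformly stable in infinite dimensions [8], and it is severely ill-posed for the Gaussian window [4]. Alaifari and Wellershoff [5] found the discrete counterpart. The relative sign of two distant spikes is barely visible in the spectrogram, so polynomial or exponential decay of the window forces polynomial or exponential growth of the stability constant. Following [3], they proposed to recover only *semi-global* phases, one for each connected piece of the signal.

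Positive results have typically restricted the signal. They assume connectivity of its spectrogram [13], [19], lower bounds on its entries [6], [15], [17], or concern particular signals [7]. For short windows, some growth with the dimension persists even for signals without small entries [14].

The two-spike example uses a perturbation designed for the signal at hand. It leaves open whether one fixed window can recover *all* signals, of *any* length, up to a *global* phase when the noise is random. We show that this is possible and determine how slowly the window has to decay. For the one-sided windows $w(\ell)=(1+\ell)^{-\kappa}$, the orders of growth are as follows.

| | $\frac12<\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| worst-case constant $c_L$ | $L^\kappa$ | $L$ | $L^\kappa$ |
| minimax squared error per sample | $\sigma$ | $\sigma\log L$ | $\sigma L^{\kappa-1}$ |

At the critical decay, two spikes no longer account for the error. Our lower bound uses spike trains with many different heights and spacings.

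Minimax rates are known for phase retrieval from independent subgaussian measurements [16] and for phase synchronisation with homogeneous noise [10]. To our knowledge, they have not been determined for a fixed window and unrestricted signals. The closest reconstruction methods deconvolve the spectrogram and then synchronise phases [15], [17], and we use the same deconvolution. Multiscale synchronisation of signs on grids appears in [2], [9]. Our multiscale step is designed for unknown magnitudes of arbitrary size, including zero. The lower bound uses the information-percolation method of [1], [18].

Section II contains the main result, which also gives the order of the error for semi-global recovery on intervals of a prescribed length. Section III treats perturbations of arbitrary windows, higher dimensions and the continuous transform.

### A. The noisy spectrogram

We extend signals $\mathbf x\in\mathbb C^L$ by zero from $\{0,\dots,L-1\}$ to $\mathbb Z$. For a window $\phi\in\ell^2(\mathbb Z)$, let
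$$M_\phi[\mathbf x](m,\xi):=\Big|\sum_\ell\mathbf x(\ell)\overline{\phi(\ell-m)}\,\mathrm e^{-2\pi\mathrm i\ell\xi}\Big|^2,\qquad m\in\mathbb Z,\ \xi\in\mathbb T=\mathbb R/\mathbb Z.$$
We observe
$$Y=M_\phi[\mathbf x]+\sigma W,\tag{1}$$
where $\sigma>0$ is known and $W$ is white noise on the real Hilbert space $L^2(\mathbb Z\times\mathbb T)$. This means that the coordinates of $W$ in an orthonormal basis are independent standard Gaussians. Remark 11 gives a version with finitely many measurements.

We have $M_\phi[\mathbf x]=\mathcal M(\mathbf x\mathbf x^*)$ for a linear map $\mathcal M$ on Hermitian matrices. To describe it, put
$$X_k(\ell):=X(\ell+k,\ell),\qquad \phi_k(u):=\phi(u)\overline{\phi(u+k)},\qquad T_ky(m):=\sum_\ell y(\ell)\phi_k(\ell-m).$$
Expanding the square gives $\mathcal MX(m,\xi)=\sum_kT_kX_k(m)\mathrm e^{-2\pi\mathrm ik\xi}$. With $\widehat y(\xi)=\sum_uy(u)\mathrm e^{-2\pi\mathrm iu\xi}$, Parseval's identity yields the familiar ambiguity function relation (cf. [6], [17])
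$$\|\mathcal MX\|^2=\sum_{k\in\mathbb Z}\|T_kX_k\|_2^2=\sum_{k\in\mathbb Z}\int_{\mathbb T}|\widehat{X_k}(\xi)|^2|\widehat{\phi_k}(-\xi)|^2\,\mathrm d\xi.\tag{2}$$
The terms with indices $k$ and $-k$ are equal.

Both of our bounds use a standard comparison of Gaussian observations.

**Lemma 1** *Let $A,B$ be linear maps from a real vector space into separable real Hilbert spaces, with $\|BX\|\le\|AX\|$ for all $X$. From $AX+\sigma W$ and independent randomness one can generate $BX+\sigma W'$, with $W'$ white noise, without knowing $X$.*

**Proof** There is a contraction $C$ with $B=CA$. Apply $C$ to the observation and add $\sigma(\mathrm{Id}-CC^*)^{1/2}W''$, where $W''$ is an independent white noise. The result is Gaussian with mean $BX$ and covariance $\sigma^2\mathrm{Id}$. □

### B. Decay profiles

**Definition 2** *A* profile of index $\kappa\in(\frac12,\infty]$ *is a convex, non-increasing sequence $w:\mathbb N_0\to(0,\infty)$ such that*
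$$\lim_{\ell\to\infty}w(2\ell)/w(\ell)=2^{-\kappa}.$$
*We regard $w$ as a window vanishing on the negative integers. A window $\phi$ is* dominated *by $w$ if $|\phi(\ell)|\le w(|\ell|)$ for all $\ell\in\mathbb Z$ and, in case $\kappa=\infty$, also $\phi(\ell)=0$ for $\ell<0$.*

Profiles include examples from each of the polynomial, superpolynomial and exponential classes of [5]. Below, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $w$ and on fixed exponents. They never depend on signal lengths, signals or $\sigma$. Iterating the limit in definition 2 and using monotonicity gives, for $1\le s\le t$,
$$\frac{w(t)}{w(s)}\lesssim\Big(\frac st\Big)^{\kappa'}\quad\text{if }0<\kappa'<\kappa,\qquad\frac{w(t)}{w(s)}\gtrsim\Big(\frac st\Big)^{\kappa''}\quad\text{if }\kappa<\kappa''<\infty.\tag{3}$$
In particular, $w\in\ell^2$. In accordance with the notation above, $w_k(u)=w(u)w(u+k)$ for $u,k\ge0$.

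The one-sided exponential is known to have a zero-free ambiguity function [12], and exponential masks are used in [15]. The classical positivity of convex cosine series gives a quantitative bound for every profile.

**Lemma 3** *For every profile $w$, all $k\ge0$ and all $\xi\in\mathbb T$, we have $|\widehat{w_k}(\xi)|\ge\frac12w(0)w(k)$.*

**Proof** The sequence $y=w_k$ is summable. It is convex, being a product of non-negative, non-increasing convex sequences. Hence $y(u)=\sum_{j\ge1}\Delta^2y(j)(j-u)_+$ for $u\geq 0$, where $\Delta^2y(j)=y(j-1)-2y(j)+y(j+1)\ge0$. The formula for the Fejér kernel gives
$$\operatorname{Re}\widehat y(\xi)=\frac{y(0)}2+\frac12\sum_{j\ge1}\Delta^2y(j)\Big(\frac{\sin\pi j\xi}{\sin\pi\xi}\Big)^2\ge\frac{y(0)}2.\tag{4}$$
□

**Lemma 4** *Let $\phi$ be dominated by $w$ and let $k,D\ge1$ be integers. Then $\|\phi_k\|_2\lesssim w(k)$. If $y$ is supported in one residue class modulo $D$, then*
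$$\|T_ky\|_2^2\lesssim\big(w(k)^2+D^{-1}\|w_k\|_1^2\big)\|y\|_2^2.$$

**Proof** We first show that
$$|\phi_k(u)|\lesssim w_k(|u|)+w_k(|u+k|).$$
This is clear if $\phi$ is one-sided. Otherwise $\kappa<\infty$. If $v$ is the smaller of $|u|$ and $|u+k|$, the larger is at least $(v+k)/3$, and the bound follows from (3). Since $\|w_k\|_2\le\|w\|_2w(k)$, the first claim follows.

For the second claim it now suffices, by translation and reflection, to bound $w_k*y$ for $y$ supported in $D\mathbb Z$. On the residue class of $\rho\in\{0,\dots,D-1\}$, this is the convolution of $(y(sD))_s$ with $(w_k(\rho+sD))_{s\ge0}$. By monotonicity, the latter sequence has $\ell^1$-norm at most $w_k(\rho)+D^{-1}\|w_k\|_1$. Apply Young's inequality, square, and sum over $\rho$. □

## II. The exact order of the noise amplification

Throughout, $2\le r\le L$ are powers of two. Let
$$\operatorname{dist}(\mathbf x,\mathbf y):=\inf_{\alpha\in\mathbb R}\|\mathbf x-\mathrm e^{\mathrm i\alpha}\mathbf y\|_2,\qquad\operatorname{dist}_r(\mathbf x,\mathbf y)^2:=\sum_I\operatorname{dist}(\mathbf x_I,\mathbf y_I)^2.$$
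The sum runs over the $L/r$ consecutive intervals of length $r$, and $\mathbf x_I$ is the restriction of $\mathbf x$ to $I$. Thus $r=L$ allows one global phase, while $r<L$ allows one semi-global phase per interval. Unlike the partition in [5], this one does not depend on the signal.

**Definition 5 (Noise amplification)** *The* noise amplification *of $\phi$ is*
$$K_{L,r}(\phi):=\inf_{\widetilde{\mathbf x}}\ \sup_{\mathbf x\in\mathbb C^L}\frac{\mathbb E\operatorname{dist}_r(\mathbf x,\widetilde{\mathbf x})^2}{\sigma L},\qquad K_L:=K_{L,L},$$
*where the infimum is over all, possibly randomised, estimators based on* (1)*. The* worst-case constant *$c_L(\phi)$ is the smallest constant such that all $\mathbf x,\mathbf y\in\mathbb C^L$ satisfy*
$$\operatorname{dist}(\mathbf x,\mathbf y)^2\le c_L\,\|M_\phi[\mathbf x]-M_\phi[\mathbf y]\|.$$

Rescaling $\mathbf x$ shows that $K_{L,r}$ does not depend on $\sigma$. The constant $c_L$ is the scale-invariant analogue of the one in [5]. The two-spike signals $\mathbf e_0\pm\mathbf e_{L-1}$ and (2) give
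$$c_L(\phi)\ge\sqrt2/\|\phi_{L-1}\|_2.\tag{5}$$
As $\sum_k\|\phi_k\|_2^2=\|\phi\|_2^4$, we have $c_L(\phi)\to\infty$ for every fixed window.

**Theorem 6 (Main Result)** *Let $w$ be a profile, let $2\le r\le L$ be powers of two, and put*
$$S_r:=\sum_{n=1}^{\log_2r}\frac1{2^n\,w(2^n-1)}.$$

i. *If $|\widehat{\phi_k}(\xi)|\ge\delta\,w(k)$ for some $\delta>0$ and all $0\le k<L$, $\xi\in\mathbb T$, then $K_{L,r}(\phi)\lesssim\delta^{-1}S_r$.*

ii. *If $\phi$ is dominated by $w$, then $K_{L,r}(\phi)\gtrsim S_r$.*

*The constants depend only on $w$, so $\phi$ may vary with $L$. In particular, by lemma 3,*
$$K_{L,r}(w)\asymp S_r.$$

**Corollary 7** *For every profile $w$,*
$$c_L(w)\asymp\frac1{w(L-1)}\qquad\text{and}\qquad K_L(w)\asymp\sum_{n=1}^{\log_2L}\frac{c_{2^n}(w)}{2^n}.$$
*If $\sum_{\ell\ge1}\ell^{-2}w(\ell)^{-1}$ converges, then $\sup_LK_L(w)<\infty$. If it diverges, then $K_L(\phi)\to\infty$ for every $\phi$ dominated by $w$.*

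**Proof** The lower bound for $c_L$ follows from (5) and lemma 4. For the upper bound, combine (2) and lemma 3 with
$$\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}^2\ge\tfrac12\big(\|\mathbf x\|_2^2+\|\mathbf y\|_2^2\big)^2-2|\langle\mathbf x,\mathbf y\rangle|^2\ge\tfrac12\operatorname{dist}(\mathbf x,\mathbf y)^4.$$
The remaining claims follow from theorem 6, after grouping the series into dyadic blocks. □

**Example 8** *The profiles $(1+\ell)^{-\kappa}$ give the table in section I. For $w(\ell)=\mathrm e^{-\lambda\ell}$, $\lambda>0$, we get $K_{L,r}\asymp\mathrm e^{\lambda r}/r$, uniformly in $L$.*

*For $w(\ell)=\log^s(\ell+A)/(\ell+A)$, with $s\ge0$ and $A$ large, $K_L$ is bounded exactly when $s>1$. At $s=1$ we have $K_L\asymp\log\log L$, although $c_L/L\to0$.*

### A. The upper bound

Let $Q$ be a set whose cardinality is a power of two, at least $2$. A *halving tree* on $Q$ is the family of all sets with at least two elements that arise by splitting $Q$ into halves, splitting these into halves, and so on. It includes $Q$.

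**Proposition 9** *Let $\mathcal T$ be a halving tree on $Q$. Suppose that we observe*
$$Y_I=\mathbf x_I\mathbf x_I^*+\tau_IG_I,\qquad I\in\mathcal T,$$
*where $\tau_I>0$ and the $G_I$ are independent standard Gaussians in the spaces of Hermitian matrices with the Frobenius norm. There is an estimator such that for all $\mathbf x\in\mathbb C^Q$,*
$$\mathbb E\operatorname{dist}(\mathbf x,\widetilde{\mathbf x})^2\le5\sum_{I\in\mathcal T}\tau_I.$$

**Proof** We construct unit vectors $\mathbf v_I\in\mathbb C^I$ from the bottom up and track the captured energy $p_I:=|\langle\mathbf x_I,\mathbf v_I\rangle|^2$. For singletons let $\mathbf v_I=1$, so that all the energy is captured.

Let $I$ have halves $I',I''$. Let $U:\mathbb C^2\to\mathbb C^I$ be the isometry whose columns are $\mathbf v_{I'}$ and $\mathbf v_{I''}$, extended by zero. Then
$$H:=U^*Y_IU=\mathbf a\mathbf a^*+\tau_IG,\qquad\mathbf a:=U^*\mathbf x_I,\quad G:=U^*G_IU,$$
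and $\|\mathbf a\|_2^2=p_{I'}+p_{I''}$. Since $U$ is independent of $G_I$, the matrix $G$ is a standard Gaussian in the four-dimensional space of Hermitian $2\times2$ matrices. Hence $\mathbb E\|G\|_{\mathrm F}\le2$.

Let $h_I$ be the largest eigenvalue of $H$, let $\mathbf b$ be a corresponding unit eigenvector, and set $\mathbf v_I:=U\mathbf b$. Then
$$p_I+\tau_I\,\mathbf b^*G\mathbf b=h_I\ge\|\mathbf a\|_2^2+\tau_I\lambda_{\min}(G).\tag{6}$$
Therefore
$$p_{I'}+p_{I''}-p_I\le\tau_I\big(\lambda_{\max}(G)-\lambda_{\min}(G)\big)\le\sqrt2\,\tau_I\|G\|_{\mathrm F}.$$
The left-hand sides telescope over the tree, and we obtain
$$\mathbb E\big(\|\mathbf x\|_2^2-p_Q\big)\le3\sum_{I\in\mathcal T}\tau_I.$$

Finally, let $h:=\max\{h_Q,0\}$ and $\widetilde{\mathbf x}:=\sqrt h\,\mathbf v_Q$. Then
$$\operatorname{dist}(\mathbf x,\widetilde{\mathbf x})^2=\|\mathbf x\|_2^2-p_Q+\big(\sqrt{p_Q}-\sqrt h\big)^2.$$
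The last term is at most $|p_Q-h_Q|$, whose expectation is at most $2\tau_Q$ by the equality in (6). □

At each node the estimator meets only four real dimensions of noise, however large that node is. This is why the bound has no dimensional factor.

**Proof of theorem 6.i** To each dyadic interval $I\subset\{0,\dots,L-1\}$ of length $2^n$, with $2\le2^n\le r$, assign
$$\tau_I:=\frac{C\sigma}{\delta\,w(2^n-1)}.$$
Let $BX:=\big((\sigma/\tau_I)X|_{I\times I}\big)_I$. An entry $(\ell,\ell')$ with $|\ell-\ell'|=k$ belongs to $I\times I$ for at most one interval of each length $2^n$, and only if $2^n-1\ge k$. By (3),
$$\sum_{n\ge1:\ 2^n-1\ge k}w(2^n-1)^2\lesssim w(k)^2.$$
For a large constant $C=C(w)$, it follows from (2) that
$$\|BX\|^2\le\delta^2\sum_kw(|k|)^2\|X_k\|_2^2\le\|\mathcal MX\|^2.$$
By lemma 1, we can generate from $Y$ the independent observations $Y_I$ of proposition 9. Applying that proposition on each interval of length $r$ gives
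$$\mathbb E\operatorname{dist}_r(\mathbf x,\widetilde{\mathbf x})^2\le5\sum_{n=1}^{\log_2r}\frac L{2^n}\cdot\frac{C\sigma}{\delta\,w(2^n-1)}=5C\delta^{-1}\sigma LS_r.\qquad\square$$

### B. The lower bound

We use random signals $\mathbf x(\ell)=a(\ell)s(\ell)$, with fixed amplitudes $a(\ell)\ge0$ and independent uniform signs $s(\ell)$. Call a pair $\{\ell,\ell'\}$ *hidden* if every guess of $s(\ell)s(\ell')$ based on $Y$ is wrong with probability at least $1/4$.

**Lemma 10** *Let $\mathcal P$ be a family of disjoint hidden pairs. Suppose that each $P\in\mathcal P$ lies in one of the $L/r$ intervals and that both of its points have amplitude $a_P$. Then*
$$\sigma L\,K_{L,r}(\phi)\ge\frac14\sum_{P\in\mathcal P}a_P^2.$$

**Proof** We have $\operatorname{dist}_r(\mathbf x,\widetilde{\mathbf x})^2\ge\sum_P\operatorname{dist}(\mathbf x_P,\widetilde{\mathbf x}_P)^2$. The vectors $(a_P,a_P)$ and $(a_P,-a_P)$ are at distance $2a_P$. Guess the relative sign by choosing the one closer to $\widetilde{\mathbf x}_P$. Whenever this guess is wrong, $\operatorname{dist}(\mathbf x_P,\widetilde{\mathbf x}_P)\ge a_P$. Now average over the signs and the noise. □

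We also need the following case of a theorem of Abbe and Boix-Adserà [1, Theorem 3.6].

*Information-percolation bound.* Let $s(\ell)$ be independent uniform signs on a finite set. For each pair $e=\{\ell,\ell'\}$, observe $Z_e=\sqrt{\gamma_e}\,s(\ell)s(\ell')+N_e$, where the $N_e$ are independent standard Gaussians. Form a random graph by including each $e$ independently with probability $\mathbb E\tanh^2(\sqrt{\gamma_e}Z_e)$. Then, for all $\ell\ne\ell'$,
$$\mathbb E\Big[\mathbb E[s(\ell)s(\ell')\mid Z]^2\Big]\le\mathbb P(\ell\text{ and }\ell'\text{ are connected}).\tag{7}$$
The edge probabilities are at most $\min\{1,\gamma_e(1+\gamma_e)\}\le2\gamma_e$.

**Proof of theorem 6.ii for $\kappa\ne1$** Let $E\subset\{0,\dots,L-1\}$ have gaps of size at least $D\ge1$. Put $a^2=c\sigma/w(D)$ on $E$ and $a=0$ elsewhere, where $c>0$ is small.

Flipping one sign changes at most two entries on each diagonal of $\mathbf x\mathbf x^*$, each by $2a^2$ in modulus. By (2), lemma 4 and (3), the squared norm of the change in the spectrogram is
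$$\lesssim a^4\sum_{j\ge1}w(jD)^2\lesssim a^4w(D)^2=c^2\sigma^2.$$
For small $c$, it is at most $\sigma^2$. Even if all other signs are revealed, any guess of this sign is then wrong with probability at least $\mathbb P(N>1/2)>1/4$, where $N$ is a standard Gaussian. So all pairs in $E$ are hidden.

We apply lemma 10 twice. First let $E$ be the whole index set, with $D=1$ and pairs $\{2j,2j+1\}$. Then let $E$ consist of the two endpoints of every second interval of length $r$, with $D=r-1$. This gives
$$K_{L,r}(\phi)\gtrsim\max\Big\{1,\frac1{r\,w(r-1)}\Big\}.$$
By (3), $S_r$ is bounded if $\kappa<1$ and is comparable to its last term if $\kappa>1$. □

**Proof of theorem 6.ii for $\kappa=1$** Here all scales have to contribute to the error for the same signal.

*Step 1: The signal.* Fix a power of two $b$ with $3\sum_{j\ge1}b^{-j/5}\le1/4$, and let
$$\mathcal D:=\{1,b,b^2,\dots\}\cap[1,r/2].$$
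For $D\in\mathcal D$, let $E_D$ consist of those $\ell\in D\mathbb Z\cap[0,L)$ whose distance from $qD\mathbb Z$ is at least $q^{4/5}D$ for every $q>1$ with $qD\in\mathcal D$. The sets $E_D$ are disjoint. Let $E$ be their union, and call $D(\ell):=D$ the *scale* of $\ell\in E_D$. Set
$$a(\ell)^2:=\frac{c\sigma}{w(D(\ell))}\quad\text{on }E,\qquad a:=0\quad\text{elsewhere}.$$

The condition for $q$ removes at most $3q^{4/5}$ out of every $q$ consecutive multiples of $D$. In total, at most a quarter of the multiples of $D$ are removed. Hence at least $L/(4D)$ of the pairs $\{2jD,(2j+1)D\}$ lie in $E_D$. Each lies in one interval of length $r$, because $2D$ divides $r$. If these pairs are hidden, lemma 10 and (3) give
$$K_{L,r}(\phi)\gtrsim\sum_{D\in\mathcal D}\frac1{D\,w(D)}\gtrsim S_r.$$
It remains to prove that they are hidden when $c=c(w)$ is small.

*Step 2: Reduction to independent observations of pairs.* For a pair $e=\{\ell,\ell'\}\subset E$, let $k=|\ell-\ell'|$, let $D\ge D'$ be the scales of its points, and put
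$$q:=D/D',\qquad u:=k/D'.$$
By construction, $u$ is an integer and $u\ge q^{4/5}$. Consequently,
$$\rho(k,D):=\max\{k/D,\,D/k\}=\max\{u/q,\,q/u\}\le u.\tag{8}$$

Let $\varepsilon:=1/60$. By (3), for $k\ge1$,
$$\|w_k\|_1\le w(k)\sum_{j\le k}w(j)+\sum_{j>k}w(j)^2\lesssim k^\varepsilon w(k).$$
Let $X$ be a real symmetric matrix supported in $E\times E$ with zero diagonal. For $k\ge1$, write $X_k=\sum_DX_{k,D}$, sorting entries by the larger scale of their two indices. Each $X_{k,D}$ is supported in at most two residue classes modulo $D$. Since $k^{2\varepsilon}/D\le(k/D)^{2\varepsilon}$, lemma 4 gives
$$\|T_kX_{k,D}\|_2^2\lesssim w(k)^2\rho(k,D)^{2\varepsilon}\|X_{k,D}\|_2^2.$$
Moreover, $\sum_{D\in\mathcal D}\rho(k,D)^{-2\varepsilon}\lesssim1$. The Cauchy–Schwarz inequality in $D$, together with (2) and (8), yields
$$\|\mathcal MX\|^2\le C_1\sum_{\{\ell,\ell'\}\subset E}w(k)^2u^{4\varepsilon}X(\ell,\ell')^2$$
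with $C_1=C_1(w)$.

The diagonal of $\mathbf x\mathbf x^*$ is deterministic. By lemma 1, $Y$ can therefore be generated from observations $Z_e$ as in (7), with
$$\gamma_e=C_1\sigma^{-2}w(k)^2u^{4\varepsilon}a(\ell)^2a(\ell')^2=C_1c^2u^{4\varepsilon}\,\frac{w(k)}{w(D)}\cdot\frac{w(k)}{w(D')}.$$
By (3) and (8), the last two factors are $\lesssim qu^{-1+\varepsilon}$ and $\lesssim u^{-1+\varepsilon}$, respectively. Thus
$$\gamma_e\lesssim c^2\,q\,u^{-19/10}.\tag{9}$$

*Step 3: The connection probability.* Let $\Gamma$ be the matrix on $E$ with zero diagonal and entries $\Gamma(\ell,\ell')=2\gamma_{\{\ell,\ell'\}}$. Put $\omega(\ell):=D(\ell)^{2/5}$. We fix $\ell$ and estimate $(\Gamma\omega)(\ell)/\omega(\ell)$ using (9).

Among points $\ell'$ of scale $D(\ell)/q$, with $q\ge1$, each integer $u\ge q^{4/5}$ occurs at most twice. Their contribution is
$$\lesssim c^2q^{1-2/5}\sum_{u\ge q^{4/5}}u^{-19/10}\lesssim c^2q^{3/5-18/25}=c^2q^{-3/25}.$$
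Among points of scale $qD(\ell)$, with $q>1$, the values of $u$ on either side of $\ell$ are at least $q^{4/5}$ and are spaced at least $q$ apart. Their contribution is
$$\lesssim c^2q^{1+2/5}\sum_{j\ge0}(q^{4/5}+jq)^{-19/10}\lesssim c^2q^{7/5-38/25}=c^2q^{-3/25}.$$
These bounds are summable over the powers $q$ of $b$. For small $c$ we thus have $\Gamma\omega\le\omega/5$ entrywise.

If $\ell\ne\ell'$ have the same scale, it follows that $\Gamma^n(\ell,\ell')\le5^{-n}$. A union bound over paths shows that the right-hand side of (7) is at most $\sum_{n\ge1}5^{-n}=1/4$. Every guess of $s(\ell)s(\ell')$ based on $Z$ is therefore wrong with probability at least
$$\tfrac12\Big(1-\mathbb E\big|\mathbb E[s(\ell)s(\ell')\mid Z]\big|\Big)\ge\tfrac14.$$
Since $Y$ can be generated from $Z$, the pair is hidden. □

**Remark 11 (The cyclic transform)** *The order $S_r$ is also attained with finitely many measurements. Let $\phi=(w-w(2L))_+$ on $\mathbb N_0$, and $\phi=0$ elsewhere. This window is dominated by $w$ and is convex and non-increasing on $\mathbb N_0$. Profiles are strictly decreasing, so $\sup_Lw(2L)/w(L)<1$ and $\phi(k)\gtrsim w(k)$ for $k<L$. By* (4)*, both parts of theorem 6 apply.*

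*The function $M_\phi[\mathbf x](m,\cdot)$ vanishes unless $-2L<m<L$, and it is a trigonometric polynomial of degree less than $L$. For $N=4L$, the observation* (1) *is thus equivalent to the samples $M_\phi[\mathbf x](m,n/N)$ with independent Gaussian errors of variance $\sigma^2N$. Up to normalisation, these are the cyclic Gabor measurements of [5] for the zero-padded signal in $\mathbb C^N$.*

## III. A remedy by slowly decaying windows

Corollary 7 suggests giving the window a long tail in order to keep the global phase. The tail may be arbitrarily faint, although the resulting bound depends on it.

**Theorem 12** *The windows $\phi$ with $\sup_LK_L(\phi)<\infty$ are dense in $\ell^2(\mathbb Z)$.*

**Proof** Translating a window does not change $K_L$. So it suffices to approximate a window $\psi$ supported in some $\{0,\dots,R\}$. Let $w(\ell)=(1+\ell)^{-3/4}$ for $\ell\ge0$, and
$$\phi:=\psi+\varepsilon w+z\mathbf e_0.$$
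Here $\varepsilon>0$ is small and chosen so that $\phi(k)\ne0$ for all $k\ge1$. By theorem 6.i, it suffices to show that for almost every $z\in\mathbb C$,
$$\inf_{k\ge0,\ \xi\in\mathbb T}|\widehat{\phi_k}(\xi)|/w(k)>0.\tag{10}$$

The sequences $w$ and $w_k$ are moment sequences of finite measures on $[0,1]$, so their power series extend analytically to $\mathbb C\setminus[1,\infty)$. Hence $\widehat\phi$ and all $\widehat{\phi_k}$ are real analytic on $\mathbb T\setminus\{0\}$. The $\widehat{\phi_k}$ are also continuous on $\mathbb T$.

The parameter $z$ enters $\widehat\phi$ only through the summand $z$. It enters $\widehat{\phi_k}$, for $k\ge1$, only through $z\overline{\phi(k)}$. It enters $\widehat{\phi_0}$ only through the real summand $|\phi(0)|^2$, and $\operatorname{Im}\widehat{\phi_0}$ has countably many zeros. Thus, for $z$ outside a countable union of analytic curves and points, $\widehat\phi$ has no zero on $\mathbb T\setminus\{0\}$ and no $\widehat{\phi_k}$ has a zero on $\mathbb T$. Fix such a $z$.

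For $k>R$,
$$F_k(\xi):=\frac{\widehat{\phi_k}(\xi)}{\varepsilon w(k)}=\sum_{u=0}^R(\psi+z\mathbf e_0)(u)\frac{w(u+k)}{w(k)}\mathrm e^{-2\pi\mathrm iu\xi}+\varepsilon\frac{\widehat{w_k}(\xi)}{w(k)}.$$
The sequences $w_k/w(k)$ are non-increasing, bounded by $w$, and converge pointwise to $w$. By Abel summation, $F_k\to\widehat\phi$ locally uniformly on $\mathbb T\setminus\{0\}$. By (4), Fatou's lemma and $\sum_jj^2\Delta^2w(j)=\infty$, we also have $\operatorname{Re}F_k(\xi)\to\infty$ as $k\to\infty$ and $\xi\to0$ jointly. So $|F_k|$ is bounded below on $\mathbb T$, uniformly for large $k$. Continuity handles the remaining $k$ and proves (10). □

We now turn to images and to the continuous transform. Let $G=\mathbb Z^d$ or $G=\mathbb R^d$. For a signal $f\in L^2(G)$ and a window $\phi\in L^2(G)$, we observe $|\mathcal V_\phi f|^2+\sigma W$ on $G\times\widehat G$. Here $\mathcal V_\phi f(z)=\langle f,\pi(z)\phi\rangle$ and $\pi(x,\xi)\phi(t)=\mathrm e^{2\pi\mathrm i\xi\cdot t}\phi(t-x)$. We measure the error through atoms $g_\lambda$, $\lambda\in\mathbb Z^\nu$:

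- On $\mathbb Z^d$, let $\nu=d$ and $g_\lambda=\mathbf e_\lambda$.
- On $\mathbb R^d$, let $\nu=2d$ and $g_\lambda=\pi(\beta\lambda)g$, for a fixed Schwartz function $g\ne0$ and a fixed $\beta>0$.

For $L\geq 2$ a power of two, let $Q_L=\{0,\dots,L-1\}^\nu$ and $\mathbf x_f=(\langle f,g_\lambda\rangle)_{\lambda\in Q_L}$, and define
$$K_L^G(\phi):=\inf_{\widetilde{\mathbf x}}\ \sup_{f\in L^2(G)}\frac{\mathbb E\operatorname{dist}(\mathbf x_f,\widetilde{\mathbf x})^2}{\sigma L^\nu}.$$
The signal need not be concentrated near $Q_L$. We write $M^p(\mathbb R^d)$ for the modulation spaces [11] and set $M^p(\mathbb Z^d)=\ell^p(\mathbb Z^d)$. The Feichtinger algebra $M^1(\mathbb R^d)$ contains all Schwartz functions.

**Theorem 13** *Let $G=\mathbb Z^d$ or $G=\mathbb R^d$, with $d\ge1$.*

i. *For every $p>1$, there is a window $\phi\in M^p(G)\cap L^2(G)$ with $\sup_LK_L^G(\phi)<\infty$.*

ii. *For every $\phi\in M^1(G)$, we have $K_L^G(\phi)\to\infty$.*

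**Proof** Constants may now depend on the window and the atoms.

(i) Fix $\kappa$ with $\max\{1/2,1/p\}<\kappa<1$. For finite-rank Hermitian operators $X$, let $\mathcal MX(z):=\langle X\pi(z)\phi,\pi(z)\phi\rangle$. We shall find a window such that
$$\sum_{\lambda,\mu\in\mathbb Z^\nu}(1+|\mu|)^{-2\kappa\nu}|\langle Xg_\lambda,g_{\lambda+\mu}\rangle|^2\lesssim\|\mathcal MX\|^2.\tag{11}$$
This suffices. Build a halving tree on $Q_L$ by bisecting the coordinates in cyclic order. A node $I$ with $2^n$ points has diameter $\lesssim2^{n/\nu}$. Give it the noise level $\tau_I=C\sigma2^{\kappa n}$, with $C$ large. As in the proof of theorem 6.i, (11) and lemma 1 provide the observations of proposition 9 for $\mathbf x_f$. Hence $K_L^G(\phi)\lesssim\sum_{n\ge1}2^{-(1-\kappa)n}$.

On $\mathbb Z^d$, take the $d$-fold tensor power of the profile $(1+\ell)^{-\kappa}$. It lies in $\ell^p\cap\ell^2$. Lemma 3 gives $|\widehat{\phi_k}|\gtrsim(1+|k|)^{-\kappa d}$, so (11) follows from the $d$-dimensional form of (2).

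On $\mathbb R^d$, take the $d$-fold tensor power of
$$\psi(t):=t^{\kappa-1}(1+t)^{1-2\kappa}\,\mathbf 1_{(0,\infty)}(t)\in L^2(\mathbb R).$$
A smooth cut-off splits $\psi$ into two parts. One is compactly supported and has Fourier transform $O((1+|\xi|)^{-\kappa})$. The other is smooth and all its derivatives are $O((1+|t|)^{-\kappa})$. Both belong to $M^p$ because $\kappa p>1$.

For $x\in\mathbb R$, the function $F(t)=\psi(t)\psi(t+|x|)$ is integrable and completely monotone on $(0,\infty)$. All terms in the Leibniz formula for $F''$ are non-negative, so
$$F''(t)\gtrsim t^{\kappa-3}(1+|x|)^{-\kappa},\qquad0<t\le1.$$
Since $F(t)=\int_0^\infty(s-t)_+F''(s)\,\mathrm ds$, we get
$$|\mathcal V_\psi\psi(x,\xi)|\ge\int_0^\infty F''(s)\frac{1-\cos2\pi s\xi}{(2\pi\xi)^2}\,\mathrm ds\gtrsim(1+|x|)^{-\kappa}(1+|\xi|)^{-\kappa}.$$
The fraction is read as $s^2/2$ at $\xi=0$, and the last step uses only $s\le1/(2+2|\xi|)$. Consequently,
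$$|\mathcal V_\phi\phi(z)|\gtrsim(1+|z|)^{-\kappa\nu}.\tag{12}$$

Let $\eta(z):=\operatorname{tr}(\pi(z)^*X)$. Moyal's formula gives $\langle Xh,h'\rangle=\int\eta(z)\langle\pi(z)h,h'\rangle\,\mathrm dz$ for $h,h'\in L^2$. By the commutation relations,
$$\zeta\mapsto\langle X\pi(\zeta)h,\pi(\zeta)h'\rangle$$
is the symplectic Fourier transform of $z\mapsto\eta(z)\langle\pi(z)h,h'\rangle$. Taking $h=h'=\phi$ gives
$$\|\mathcal MX\|^2=\int|\eta(z)|^2|\mathcal V_\phi\phi(z)|^2\,\mathrm dz.\tag{13}$$
Next take $h=g$ and $h'=g_\mu$. The values at $\zeta\in\beta\mathbb Z^\nu$ are, up to a constant factor, the Fourier coefficients of a periodisation over $\beta^{-1}\mathbb Z^\nu$. Parseval's identity, the Cauchy–Schwarz inequality and the rapid decay of $\mathcal V_gg$ give
$$\sum_\lambda|\langle Xg_\lambda,g_{\lambda+\mu}\rangle|^2\lesssim\int|\eta(z)|^2|\mathcal V_gg(z-\beta\mu)|\,\mathrm dz.$$
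Rapid decay also gives
$$\sum_\mu(1+|\mu|)^{-2\kappa\nu}|\mathcal V_gg(z-\beta\mu)|\lesssim(1+|z|)^{-2\kappa\nu}.$$
Together with (12) and (13), these two estimates prove (11).

(ii) We adapt the two-bump examples of [4], [5]. Let $\theta(\lambda)$ be the supremum of $|\mathcal V_\phi g_0|$ on $\{\lambda\}\times\mathbb T^d$ if $G=\mathbb Z^d$, and on $\beta(\lambda+[0,1)^\nu)$ if $G=\mathbb R^d$. Then $\theta\in\ell^1(\mathbb Z^\nu)$. On $\mathbb Z^d$, this holds because $\theta(\lambda)=|\phi(-\lambda)|$. On $\mathbb R^d$, it is the fact that $\mathcal V_\phi g$ lies in the amalgam space $W(L^\infty,\ell^1)$ whenever $\phi,g\in M^1$ [11, Chapter 12]. Since $|\mathcal V_\phi g_\mu|$ is a translate of $|\mathcal V_\phi g_0|$, the numbers
$$J(\mu):=\big\|\mathcal V_\phi g_0\cdot\overline{\mathcal V_\phi g_\mu}\big\|_{L^2}\lesssim\sum_\lambda\theta(\lambda)\theta(\lambda-\mu)$$
are summable. We can therefore choose $\mu=\mu_L\in Q_L\setminus Q_{L/2}$ with $J(\mu)=o(L^{-\nu})$, and then $t=t_L>0$ with
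$$4t^2J(\mu)\le\sigma\qquad\text{and}\qquad t^2/(\sigma L^\nu)\to\infty.$$

The spectrograms of $f^\pm=t(g_0\pm g_\mu)$ are at distance at most $\sigma$. If the two signals are equally likely, every test between them is wrong with probability at least $1/4$. On the other hand, $\langle g_0,g_\mu\rangle\to0$, so the coordinates $0$ and $\mu$ show that $\operatorname{dist}(\mathbf x_{f^+},\mathbf x_{f^-})\gtrsim t$ for large $L$. The argument of lemma 10 now gives $K_L^G(\phi)\gtrsim t^2/(\sigma L^\nu)\to\infty$. □

Thus, under additive white Gaussian noise, no window in $M^1$ recovers all signals up to a global phase with bounded error per sample, whereas suitable windows in every $M^p$, $p>1$, do. Our upper bounds use all window positions and a pointwise lower bound on the ambiguity function. We have not treated larger hop sizes or Poisson noise.
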